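\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\PP}{\mathcal{P}_c^M}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{An Elementary Proof of Sublinear-Time SGD Training\\ at Near-Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Song and Yang state that SGD on a two-layer shifted ReLU network learns even polynomials of coefficient norm $M$ with width $m=\widetilde O(M^2R^2/(d\epsilon^2))$, in $O(M^2/\epsilon^2)$ iterations of cost $\widetilde O(m^{1-\Theta(1/d)}bd)$ each. We give a short, self-contained proof of these bounds from one Gaussian identity, one telescoping sum and a fixed grid. Our SGD differs from theirs in two places: the initial weights are multiplied by a scalar, and an output bias is trained. We show by counterexample that the statement is false if either correction is omitted. In particular, it is false for the algorithm as originally printed.
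\end{abstract}

\section{Introduction}

Training a neural network is expensive, and a useful guarantee should control three costs together: the size of the network, the number of iterations, and the time for one iteration. Daniely~\cite{d20} controlled the first two, almost optimally, for two-layer networks that learn polynomials. With width $m$, batch size $b$ and input dimension $d$, an iteration of his algorithm takes $O(mbd)$ time. The main theorem of Qin, Song and Yang~\cite[Theorem 1.5]{qsy23} keeps his bounds and lowers this time to $\widetilde O(m^{1-\Theta(1/d)}bd)$.

Theirs is the only argument for the combined statement that we know. It reduces the network to neural tangent kernel training, reduces that to a random feature scheme, and places polynomials in the kernel space by citing~\cite{dfs16}. For the running time it imports two sparsity lemmas~\cite{syz21} and a dynamic half-space reporting structure~\cite{aem92}. This leads us to ask:
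\begin{center}
\emph{Do all three bounds follow from a short argument that imports none of this?}
\end{center}
They do, once the statement is corrected. Our contributions are as follows.
\begin{itemize}
\item We prove the learning guarantee directly on the iterates of the network, with no kernel space and no second training process.
\item We obtain the running time from a grid that is built once. No sparsity is needed, and no constant depending on $d$ is hidden.
\item We prove that the printed statement fails in two independent ways, one for each of our corrections.
\end{itemize}

\subsection{Our Results}

The definitions follow~\cite{qsy23}, apart from the bias $w_0$ and the scale $s$.

\begin{definition}[$R$-bounded distribution]
A distribution $\D$ of examples $(x,y)$ with $x\in\mathbb S^{d-1}$ is $R$-bounded if $\E[\ip ux^2]\le R^2\|u\|^2/d$ for all $u\in\R^d$.
\end{definition}

\begin{definition}[Network and loss]\label{def:net}
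Let $\sigma_{b_0}(z)=\max\{0,z-b_0\}$. The network $2\mathsf{NN}(2m,b_0)$ has fixed output weights $a_r\in\{\pm B\}$ and trained weights $W=(w_0,w_1,\dots,w_{2m})\in\R\times(\R^d)^{2m}$. It computes
\[
h_W(x)=Bw_0+\frac1{\sqrt{2m}}\sum_{r=1}^{2m}a_r\sigma_{b_0}(\ip{w_r}x).
\]
The loss $l(z,y)\ge0$ is either convex and $1$-Lipschitz in $z$, or is the squared loss $\frac12(z-y)^2$ with $|y|\le1$. We put $\LD(h)=\E_{(x,y)\sim\D}[l(h(x),y)]$.
\end{definition}

We treat both losses because~\cite{qsy23} defines its algorithm with the second and analyzes it with the first. An $L$-Lipschitz loss is handled by dividing $l$ and $\epsilon$ by $L$.

\begin{definition}[Initialization at scale $s>0$]\label{def:init}
For $r\in[m]$, independently draw $g_r\sim\mathcal N(0,I_d)$ and a uniform $a_r\in\{\pm B\}$, and put $g_{m+r}=g_r$ and $a_{m+r}=-a_r$. Start from $w_0=0$ and $w_r=sg_r$ for $r\in[2m]$.
\end{definition}

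\begin{definition}[Even polynomials]
The class $\PP$ consists of the polynomials $p(x)=\sum_\alpha p_\alpha x^\alpha$ with $\sum_\alpha p_\alpha^2\le M^2$ whose monomials have even degree at most $c$. We put $\LD(\PP)=\min_{p\in\PP}\LD(p)$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Fix a positive integer $c$. For every $d$ and all $M,R,\epsilon>0$ there are
\[
m=\Big\lceil O\Big(\frac{M^2R^2}{d\epsilon^2}\Big)\Big\rceil,\qquad
T=\Big\lceil O\Big(\frac{M^2}{\epsilon^2}\Big)\Big\rceil,\qquad B>0,\qquad\eta>0
\]
such that, for every $R$-bounded $\D$ and every batch size $b$, SGD (Algorithm~\ref{alg:sgd}) on $2\mathsf{NN}(2m,b_0)$ with $b_0=\sqrt{0.4\log(2m)}$ and $s=2b_0$
\begin{itemize}
\item returns $h$ with $\E[\LD(h)]\le\LD(\PP)+\epsilon$, and
\item can be executed exactly in expected time $O(m^{1-1/(d+1)}\log(2m)\cdot bd)$ per iteration, plus $O(md)$ once for set-up and output.
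\end{itemize}
The constants in $m$ and $T$ depend only on $c$, and those in the running time are absolute. If $w_0$ is frozen at $0$, the same holds against the polynomials in $\PP$ with no constant term.
\end{theorem}

The threshold, benchmark and three bounds are those of~\cite{qsy23}, with the logarithms removed from the width. As in Theorem 5.1 there, $B$ and $\eta$ are chosen before $\D$ and $b$. The algorithm in~\cite{qsy23} has $s=1$ and no bias.\footnote{We also read two signs in~\cite{qsy23} as intended: paired output weights are opposite, so that the initial output is zero, and the update descends the loss. Proposition~\ref{prop:false} holds with the printed signs too.} Neither of these choices can be restored in Theorem~\ref{thm:main}.

\begin{proposition}[Neither correction can be dropped]\label{prop:false}
Let $c=8$ and $\epsilon=1/20$, and let $l$ be the absolute or the squared loss. The learning guarantee of Theorem~\ref{thm:main} is false, even allowing $m=\widetilde O(M^2R^2/(d\epsilon^2))$,
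\begin{itemize}
\item[(a)] if $s=1$, with or without the bias, and even for targets with no constant term;
\item[(b)] for the full class $\PP$ if there is no bias, whatever $s$ and $b_0$ are.
\end{itemize}
\end{proposition}

\paragraph{Roadmap.}
Section~\ref{sec:overview} outlines the argument, Section~\ref{sec:prelim} lists the facts it uses, and Section~\ref{sec:related} credits earlier work. Sections~\ref{sec:correct} and~\ref{sec:time} contain the whole proof of Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes. Proposition~\ref{prop:false} plays no part in that proof and is proved in Appendix~\ref{app:false}.

\section{Technical Overview}\label{sec:overview}

For learning, we use Hermite polynomials to write down a displacement $u$ of the weights that represents the target polynomial. We then track the squared distance from the actual SGD iterate to $u$. The textbook telescoping argument goes through with one residual term, which a second-moment calculation bounds.

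The squared length of $u$ depends on the effective threshold $\tau=b_0/s$, and for quadratic targets it grows like $e^{\tau^2}$. This is where the two halves of~\cite{qsy23} fail to meet. Their learning theorem treats $\tau$ as a constant, while their sparsity argument takes $e^{\tau^2}=(2m)^{2/5}$. We keep $\tau=1/2$, so a constant fraction of the neurons fire on a typical input.

For speed, we avoid listing the neurons that fire. Nearby neurons fire together on most inputs, and if their output weights agree they then receive the same update. A grid cell can therefore be evaluated through one stored sum and updated through one stored offset. Only the cells near the boundary of the firing half-space are opened, and these hold few neurons.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\tau=b_0/s$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $l'$ is the right derivative of $l$ in its first argument. Neuron $r$ \emph{fires} on $x$ if $\ip{w_r}x>b_0$. Real arithmetic, rounding, drawing a Gaussian number and evaluating $l'$ have unit cost.

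\paragraph{Gaussian facts.}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $g\sim\mathcal N(0,I_d)$, a unit vector $x$ and $z\ge0$,
\begin{equation}\label{eq:gauss}
\Pr[|\ip gx-\tau|\le z]\le z,\qquad \Pr[\ip gx>z]\le e^{-z^2/2}.
\end{equation}
The Hermite polynomial with multi-index $\beta$ is $H_\beta(g)=\partial_\xi^\beta\, e^{\ip\xi g-\|\xi\|^2/2}\big|_{\xi=0}$. These polynomials are orthogonal, with $\E[H_\beta(g)^2]=\beta!\le|\beta|!$. In one variable, $H_k$ is monic with integer coefficients, and
\[
\gamma_k:=\Phi^{(k)}(-\tau)=H_{k-1}(\tau)\varphi(\tau)\qquad(k\ge1).
\]
Define
\[
\Gamma=\Gamma(c,\tau):=\max\big(\{1\}\cup\{k!/\gamma_k^2: k\text{ odd},\ 1\le k<c\}\big).
\]
A rational root of a monic integer polynomial is an integer, so $\Gamma(c,1/2)$ is finite.

\section{Related Work}\label{sec:related}

\paragraph{Training near initialization.}
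The neural tangent kernel is due to Jacot, Gabriel and Hongler~\cite{jgh18}, and the effect of a large output scale is studied in~\cite{cob19}. Our learning proof owes most to Daniely~\cite{d20}. From him come the use of paired neurons with large $B$ and the variance calculation that gains the factor $R^2/d$. Lemma~\ref{lem:rep} is a monomial version of his Hermite formula for $\ip{x_0}x^n$. Building a comparator from a function of the initial weights appears in~\cite{jt20,jtx20}. Telescoping the distance to a comparator along the true network trajectory is the method of Cao and Gu~\cite{cg19} and Ji and Telgarsky~\cite{jt20}. Combining these ideas is what lets us remove the reductions.

\paragraph{Sublinear iterations and range searching.}
Song, Yang and Zhang~\cite{syz21} introduced training by half-space reporting with a large threshold. Later work reduces the preprocessing for a fixed training set~\cite{als22} and sharpens the analysis of the resulting kernel~\cite{yjz23}. Storing a sum in each cell and opening only the boundary cells is the standard principle of range searching~\cite{m92}; see da Fonseca and Mount~\cite{fm10} for half-space queries on uniformly distributed points. The shared offset is the lazy update familiar from segment trees. Our observation is that these two devices suffice to execute SGD.

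\section{Proof of Correctness}\label{sec:correct}

We first state the algorithm. Section~\ref{sec:time} explains how to perform its steps quickly.

\begin{algorithm}[ht]
\caption{Mini-batch SGD on $2\mathsf{NN}(2m,b_0)$}\label{alg:sgd}
\begin{algorithmic}[1]
\State Initialize $W$ by Definition~\ref{def:init}, and draw $t^*$ uniformly from $\{0,\dots,T-1\}$.
\For{$t=0,\dots,t^*-1$}
\State Draw $(x_i,y_i)_{i\in[b]}\sim\D^b$.
\State Compute $l'_i=l'(h_W(x_i),y_i)$ for all $i\in[b]$. \Comment{Forward pass}
\State $w_0\gets w_0-\frac{\eta B}b\sum_il'_i$. \Comment{Backward pass}
\State $w_r\gets w_r-\frac{\eta a_r}{b\sqrt{2m}}\sum_il'_i\,\one[\ip{w_r}{x_i}>b_0]\,x_i$ for all $r\in[2m]$.
\EndFor
\State \Return $h=h_W$.
\end{algorithmic}
\end{algorithm}

For the squared loss we assume $\epsilon\le1$. Otherwise $m=T=1$ suffices, since the initial network is zero and has loss at most $1/2$.

\begin{theorem}[Learning]\label{thm:learn}
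Suppose that $\Gamma=\Gamma(c,\tau)$ is finite. Let $\lambda=\epsilon/10$, and let
\[
m\ge\frac{\Gamma M^2R^2}{d\lambda^2},\qquad T\ge\frac{\Gamma M^2}{\lambda^2}.
\]
Put $\rho=\lambda T$ for a Lipschitz loss and $\rho=e^{2\lambda T}$ for the squared loss, and set
\[
\delta=\min\Big\{\frac1m,\frac{\lambda^2}{4\rho^2}\Big\},\qquad
B=\frac\rho{s\delta},\qquad\eta=\frac\lambda{B^2}.
\]
Then for every $R$-bounded $\D$ and every $b$, Algorithm~\ref{alg:sgd} satisfies $\E[\LD(h)]\le\LD(\PP)+\epsilon$. Moreover, $\|w_r/s-g_r\|\le\delta$ for all $r\in[2m]$ throughout the run.
\end{theorem}

\subsection{Representing a Polynomial}

\begin{lemma}\label{lem:rep}
For each $p\in\PP$, with constant term $p_0$, there is a map $F:\R^d\to\R^d$ such that, for $g\sim\mathcal N(0,I_d)$ and every unit vector $x$,
\[
p(x)=p_0+\E\big[\one[\ip gx>\tau]\,\ip{F(g)}x\big],\qquad p_0^2+\E\|F(g)\|^2\le\Gamma M^2.
\]
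\end{lemma}

\begin{proof}
Shifting the mean of the Gaussian gives
\[
\E\big[e^{\ip\xi g-\|\xi\|^2/2}\,\one[\ip gx>\tau]\big]=\Pr[\ip{g+\xi}x>\tau]=\Phi(\ip\xi x-\tau).
\]
Applying $\partial_\xi^\beta$ at $\xi=0$ yields $\E[H_\beta(g)\one[\ip gx>\tau]]=\gamma_{|\beta|}x^\beta$. Split one variable off each nonconstant monomial to write $p(x)=p_0+\sum_\beta x^\beta\ip{P_\beta}x$. Here each $|\beta|$ is odd and less than $c$, and $p_0^2+\sum_\beta\|P_\beta\|^2\le M^2$. Then $F=\sum_\beta P_\beta H_\beta/\gamma_{|\beta|}$ satisfies the identity, and orthogonality gives the inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

For the analysis, let the loop run for all $T$ steps, so that $h$ is the iterate at time $t^*$.

\paragraph{Step 1: the weights barely move.}
Use the coordinates $v_0=Bw_0$ and $v_r=\sqrt{2m}\,a_r(w_r-sg_r)$, with the inner product $\ip v{v'}_*=v_0v_0'+\frac1{2m}\sum_{r=1}^{2m}\ip{v_r}{v'_r}$. Put $I_r=\one[\ip{w_r}x>b_0]$ and $\Psi_W(x)=(1,I_1x,\dots,I_{2m}x)$, so that $\|\Psi_W(x)\|_*^2\le2$. The algorithm is exactly
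\begin{equation}\label{eq:update}
v(0)=0,\qquad v(t+1)=v(t)-\lambda G_t,\qquad G_t=\frac1b\sum_{i=1}^bl_i'\,\Psi_{W(t)}(x_i).
\end{equation}
The initial output is zero, and the difference quotients of $\sigma_{b_0}$ lie in $[0,1]$. Subtracting the initial output neuron by neuron therefore gives
\begin{equation}\label{eq:output}
h_W(x)=v_0+\frac1{2m}\sum_{r=1}^{2m}\theta_r\ip{v_r}x,\qquad\theta_r\in[0,1],
\end{equation}
where $\theta_r=I_r$ whenever $I_r$ equals its initial value $J_r=\one[\ip{g_r}x>\tau]$.

Let $\rho_t=\max_{0\le r\le2m}\|v_r(t)\|$. By~\eqref{eq:update}, $\rho_{t+1}\le\rho_t+\lambda\max_i|l'_i|$. For a Lipschitz loss, $|l_i'|\le1$. For the squared loss, \eqref{eq:output} gives $|l'_i|\le2\rho_t+1$, whence $2\rho_t+1\le(1+2\lambda)^t$. In both cases $\rho_t\le\rho$ for $t\le T$, and so $\|w_r/s-g_r\|\le\rho/(sB)=\delta$.

\paragraph{Step 2: the residual is small.}
Let $p$ minimize $\LD$ over $\PP$. Take $F$ from Lemma~\ref{lem:rep} and put $u=(p_0,F(g_1),\dots,F(g_{2m}))$. Then $\E\|u\|_*^2\le\Gamma M^2\le\lambda^2T$. Let $W$ and $v$ denote the returned iterate, let $(x,y)\sim\D$ be a fresh example, and define the residual $e$ by
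\begin{equation}\label{eq:res}
h(x)-p(x)=\ip{\Psi_W(x)}{v-u}_*+e.
\end{equation}
By~\eqref{eq:output},
\[
e=p_0-p(x)+\frac1{2m}\sum_{r=1}^{2m}\big(I_r\ip{u_r}x+(\theta_r-I_r)\ip{v_r}x\big).
\]
Let $Z_r=\one[|\ip{g_r}x-\tau|\le\delta]$. If $Z_r=0$, then $\theta_r=I_r=J_r$ by Step 1. Paired neurons share $u_r$, $J_r$ and $Z_r$, so
\[
|e|\le\Big|p_0-p(x)+\frac1m\sum_{r=1}^mJ_r\ip{u_r}x\Big|
+\frac1m\sum_{r=1}^mZ_r|\ip{u_r}x|+\frac\rho m\sum_{r=1}^mZ_r.
\]
Fix $x$ and put $V(x)=\E_g[\ip{F(g)}x^2]$. Each sum has i.i.d.\ terms, and $\E Z_r\le\delta$ by~\eqref{eq:gauss}.
\begin{itemize}
\item The expression inside the first absolute value has mean zero by Lemma~\ref{lem:rep}. Its second moment is thus at most $V(x)/m$.
\item The second term has variance at most $V(x)/m$. By Cauchy--Schwarz, its squared mean is at most $\delta V(x)\le V(x)/m$.
\item The third term has second moment at most $\rho^2\delta\le\lambda^2/4$.
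\end{itemize}
Since $\D$ is $R$-bounded, $\E_xV(x)\le(R^2/d)\,\E\|F(g)\|^2\le m\lambda^2$. Therefore
\begin{equation}\label{eq:e}
\sqrt{\E[e^2]}\le(1+\sqrt2+\tfrac12)\lambda\le3\lambda.
\end{equation}

\paragraph{Step 3: telescoping.}
Write $l'=l'(h(x),y)$ and $\nu=\sqrt{\E[l'^2]}$. By~\eqref{eq:update},
\[
\ip{G_t}{v(t)-u}_*=\frac{\|v(t)-u\|_*^2-\|v(t+1)-u\|_*^2}{2\lambda}+\frac\lambda2\|G_t\|_*^2,
\qquad\|G_t\|_*^2\le\frac2b\sum_{i=1}^bl_i'^2.
\]
The batch at step $t$ is independent of the initialization and of $v(t)$, just as $(x,y)$ is. Averaging over $0\le t<T$ and taking expectations thus gives
\[
\E\big[l'\,\ip{\Psi_W(x)}{v-u}_*\big]\le\frac{\E\|u\|_*^2}{2\lambda T}+\lambda\nu^2\le\frac\lambda2+\lambda\nu^2.
\]
Convexity of $l$, followed by \eqref{eq:res}, \eqref{eq:e} and Cauchy--Schwarz, now bounds the excess loss:
\[
\mathcal E:=\E[\LD(h)]-\LD(p)\le\E[l'\cdot(h(x)-p(x))]\le\lambda\big(\tfrac12+\nu^2+3\nu\big).
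\]
For a Lipschitz loss $\nu\le1$, so $\mathcal E\le4.5\lambda<\epsilon$. For the squared loss we may assume $\mathcal E\ge0$. As $\LD(p)\le\LD(0)\le\frac12$, we have $\nu^2=2\E[\LD(h)]\le1+2\mathcal E$ and hence $\nu\le1+\mathcal E$. Thus $\mathcal E\le\lambda(4.5+5\mathcal E)$, and $\lambda\le1/10$ gives $\mathcal E\le9\lambda<\epsilon$.

If the bias is frozen, minimize over the polynomials with $p_0=0$ and delete coordinate $0$ throughout. \qed

\section{Proof of Running Time}\label{sec:time}

\begin{lemma}[Cost per iteration]\label{lem:time}
Suppose that $\|w_r/s-g_r\|\le1/m$ for all $r\in[2m]$ throughout the run. Then, for any $b_0$, Algorithm~\ref{alg:sgd} can be executed exactly in expected time $O(m^{1-1/(d+1)}\log(2m)\cdot bd)$ per iteration, plus $O(md)$ once.
\end{lemma}

\begin{proof}
If $d>\log(2m)$, then $m^{1/(d+1)}<3$ and the direct $O(mbd)$ implementation suffices. So assume $d\le\log(2m)$.

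\emph{Data structure.}
Put
\[
A=2\sqrt{\log(2m)},\qquad q=\lfloor m^{1/(d+1)}\rfloor,\qquad\Delta=A\sqrt d/q+1/m.
\]
Cut $[-A,A]^d$ into $q^d$ equal cubes. Group the neurons by the cube containing $g_r$ and by the value of $a_r$. Let $z_C$ be the center of the cube of group $C$, and $a_C$ its common output weight. For $r\in C$, both $g_r$ and $w_r/s$ are always within distance $\Delta$ of $z_C$.

For each group, store its size, its sum $S_C=\sum_{r\in C}w_r$, and an offset $o_C$, initially zero. For each member, store $w_r-o_C$. In $O(d)$ time we can then read one weight, add a vector to one weight, or add a vector to all weights in a group, keeping $S_C$ correct. Neurons with $g_r\notin[-A,A]^d$ are stored separately and always handled individually. Building the structure and reading out the final weights take $O(md)$ time.

\emph{One iteration.}
For each input $x=x_i$, visit every group $C$.
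\begin{itemize}
\item If $\ip{z_C}x<\tau-\Delta$, no member fires. Skip the group.
\item If $\ip{z_C}x>\tau+\Delta$, every member fires. Record the group, and add $a_C(\ip{S_C}x-|C|b_0)/\sqrt{2m}$ to the output.
\item Otherwise \emph{open} the group: evaluate its members individually, and record those that fire.
\end{itemize}
Adding $Bw_0$ gives $h_W(x_i)$ exactly. Once all the $l'_i$ are known, update $w_0$. Then, for each $i$, add $-\eta a\,l'_ix_i/(b\sqrt{2m})$ to every group or neuron recorded for $x_i$, where $a$ is its output weight. This is exactly the backward pass.

\emph{Cost.}
Each input costs $O(d)$ per group and $O(d)$ per individually handled neuron. There are at most $2q^d\le2m^{1-1/(d+1)}$ groups. By~\eqref{eq:gauss}, the expected number of neurons outside the grid is at most $2m\cdot2d\exp(-A^2/2)=d/m\le1$. A member of an opened group satisfies $|\ip{g_r}x-\tau|\le2\Delta$. Since $x$ is independent of $g_r$, \eqref{eq:gauss} bounds the expected number of such neurons by
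\[
2m\cdot2\Delta=O\big(m^{1-1/(d+1)}\log(2m)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $s=2b_0$ we have $\tau=1/2$ for every $m$, so $\Gamma$ is finite and depends only on $c$. Apply Theorem~\ref{thm:learn} with the least permitted integers $m$ and $T$. Its last assertion supplies the hypothesis of Lemma~\ref{lem:time}.
\end{proof}

\begin{remark}[What survives at the original scale]\label{rem:orig}
Let $s=1$ and $b_0=\sqrt{0.4\log(2m)}$. Once $m$ exceeds a constant depending on $c$, we have $\Gamma\le2\pi\,c!\,(2m)^{2/5}$. Theorem~\ref{thm:learn} then applies with $m=O(1+(M^2R^2/(d\epsilon^2))^{5/3})$ and $T=O(1+m^{2/5}M^2/\epsilon^2)$.

The running time bound of~\cite[Lemma 6.9]{qsy23} is attainable here for all $B$ and $\eta$, with a plain list as the data structure. A neuron with $\|g_r\|\le b_0$ never fires and never moves, so it can be discarded. By Markov's inequality for $\exp(\|g_r\|^2/(2d+2))$, the expected number of remaining neurons is at most
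\[
2m\,(1+1/d)^{d/2}\exp\big(-b_0^2/(2d+2)\big)\le2\,(2m)^{1-1/(5d+5)}.
\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

After two corrections, neither of which can be dropped, the width, iteration and time bounds of~\cite{qsy23} follow from a Hermite identity, a telescoping sum and a grid. Two limitations remain. As in~\cite{qsy23}, the saving over $O(mbd)$ is significant only when $d$ is small compared with $\log m$. Also, our $B$ is polynomial in the parameters for Lipschitz losses but exponential in $M^2/\epsilon$ for the squared loss. The theorem places no bound on $B$, but its size would matter in a bit-complexity model.

\appendix
\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

\paragraph{Roadmap.}
Section~\ref{app:a} proves part (a), and Section~\ref{app:b} proves part (b). We use two standard facts.
\begin{itemize}
\item For fixed $z_1,\dots,z_K\in\R^D$, the pattern $(\one[\ip\omega{z_j}>0])_{j\in[K]}$ takes at most $(K+1)^D$ values as $\omega$ ranges over $\R^D$. This is Sauer's lemma~\cite{s72} for half-spaces.
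\item A uniformly random vector in $\{\pm1\}^K$ differs from a fixed one in fewer than $K/4$ places with probability at most $e^{-K/8}$. This is Hoeffding's inequality~\cite{h63}.
\end{itemize}

\subsection{The Scale \texorpdfstring{$s=1$}{s=1} Fails}\label{app:a}

We place the data in a small cap of the sphere, on which too few neurons ever fire.

\paragraph{The inputs.}
Let $n$ be large, and put $K=n^8$, $d=8n+1$ and $\kappa=1/240$. Name the standard basis vectors $e_0$ and $e_{i,k}$, with $i\in[8]$ and $k\in[n]$. The input is uniform on the $K$ unit vectors
\[
x^{(j)}=\sqrt{1-8\kappa^2}\,e_0+\kappa\sum_{i=1}^8e_{i,j_i},\qquad j\in[n]^8.
\]
The monomial $\prod_{i=1}^8x_{i,j_i}$ equals $\kappa^8$ at $x^{(j)}$ and vanishes at the other inputs. Every labeling by $\pm1$ is therefore fitted exactly by a homogeneous polynomial of degree $8$ with coefficient norm $M=\kappa^{-8}\sqrt K$. The distribution is $R$-bounded with $R=\sqrt d$. The permitted width is thus $\widetilde O(K)$, which is at most $K^{1.01}$ for large $n$.

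\paragraph{Few neurons matter.}
Call a neuron \emph{live} if it fires on some $x^{(j)}$ at initialization. By induction, the other neurons never move and contribute zero on every input. For a live neuron, either coordinate $0$ of $g_r$ exceeds $0.9b_0$ or another coordinate exceeds $3b_0$, because $0.9+24\kappa=1$. By~\eqref{eq:gauss}, the expected number of live neurons is at most
\[
2m\big((2m)^{-0.162}+d\,(2m)^{-1.8}\big)\le(2m)^{0.838}+d=o(K^{0.85}).
\]
So with probability at least $1/2$ there are at most $N=\lfloor K^{0.85}\rfloor$ of them.

\paragraph{Few neurons cannot fit all labelings.}
We count the sign patterns of networks with at most $N$ neurons, as in~\cite{bmm98}, giving the value $0$ the sign $-1$. Each neuron has at most $(K+1)^{d+1}$ firing patterns on the inputs. Once these patterns are fixed, the $K$ outputs are linear in $(d+1)N+1$ parameters, namely the $a_rw_r$, the $a_rb_0$ and $Bw_0$. The number of sign patterns is therefore at most
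\[
(K+1)^{2(d+1)N+1}=\exp\big(O(K^{0.975}\log K)\big)<e^{K/8}.
\]
By a union bound, some labeling differs from each of these patterns in at least $K/4$ places. Use it to define $\D$. Every wrong sign costs at least $1/2$ under either loss. Hence, for all $B$, $\eta$, $b$ and $T$,
\[
\E[\LD(h)]\ge\frac12\cdot\frac14\cdot\frac12>\frac1{20}=\LD(\PP)+\epsilon.
\]
This proves (a). \qed

\subsection{Omitting the Bias Fails}\label{app:b}

Let $x$ be uniform on the standard basis $e_1,\dots,e_d$, let $y=1$, and take $M=R=b=1$. The constant $1$ belongs to $\PP$, so $\LD(\PP)=0$.

Without a bias, $h_W(e_j)$ depends only on the $j$th coordinates of the hidden weights, and these change only when $e_j$ is sampled. Condition on the samples. At least $d-T$ inputs keep their initial prediction, which has mean zero. By convexity, each has expected loss at least $l(0,1)\ge1/2$. Thus $\E[\LD(h)]\ge\frac12(1-T/d)$, whatever the width. Since $T=O(M^2/\epsilon^2)$ is bounded independently of $d$, this exceeds $\epsilon$ for large $d$. This proves (b). \qed

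\end{document}
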